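\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tbR}{\tilde{\mathbf{R}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\Gap}{\mathrm{Gap}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Optimizing Non-convex Rate Metrics through a Randomized Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

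\begin{abstract}
We give an algorithm that trains classifiers to global optimality when the objective and constraints are non-convex functions of classification rates, such as the macro-averaged F-measure, predictive parity and other sums of ratios. Earlier methods for the general problem are either heuristic or exponential in the number of rates or ratios. We modify the three-player game of Narasimhan, Cotter and Gupta so that one player mixes gradient steps with random perturbations. If every rate is measured on at least a $\gamma$ fraction of the data, a polynomial-length run of this game finds an $\eps$-optimal, $\eps$-feasible classifier with probability $2^{-\cO(1/(\gamma\eps))}$. This probability does not depend on the number of rates, ratios or constraints. The exponent is optimal for the macro-average of \emph{every} smooth non-convex metric: unconditionally for calls to a cost-sensitive oracle, and under Gap-ETH for running time. We also find the optimal exponents for non-smooth metrics, and give a surrogate-based version that needs no oracle. When groups may be arbitrarily small, we show that the best error attainable in polynomial time is exactly the distance from the metric to its convex envelope, unless $\mathrm{P}=\mathrm{NP}$.
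\end{abstract}

\section{Introduction}
Many of the criteria by which classifiers are judged are built from ratios of prediction rates. Precision and the F-measure are ratios, predictive parity compares the precision on two groups, and churn is often reported as a ratio of wins to losses. An application may track these quantities on many overlapping slices of a population, optimize their average, and constrain their differences. The resulting training problem is non-convex even as a function of the rates.

The convex case is well understood. Narasimhan, Cotter and Gupta \cite{NCG19} solve it through a game between three players, who control the model, a set of slack variables and the Lagrange multipliers. They also propose two algorithms for sums of ratios, but these have no convergence guarantee. The methods that do have global guarantees search over a grid, with one dimension for each rate \cite{AIK18} or each fairness requirement \cite{Celis19}. This leaves open whether non-convex problems with many rates can be solved efficiently, and what determines their difficulty.

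In this paper, we show that the cost of non-convexity is governed by the \emph{size} of the groups, and that their \emph{number} matters only polynomially. We change the strategy of the slack player. This player maintains a virtual error for each training example. In half of the rounds it takes a gradient step, and in the other half it raises or lowers the virtual errors on a randomly chosen group. We show that a run of the resulting game succeeds with a probability bounded below in terms of the accuracy $\eps$, the smallest group mass $\gamma$ and the curvature of the metrics. For fixed values of these three parameters, a constant number of restarts suffices, however many constraints there are.

We then prove matching lower bounds, which are summarized in Table \ref{tab:results}. For smooth macro-averaged metrics they give a dichotomy. A convex metric can be optimized with polynomially many oracle calls, and every other metric has complexity $2^{\Theta(1/(\gamma\eps))}$.

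\begin{table}[t]
\centering
\caption{Oracle calls needed to reach accuracy $\eps$ with $K$ rates, each measured on a set of mass at least $\gamma$. Polynomial factors and constants of the metric are omitted. The upper bounds allow any number of constraints. The lower bounds hold without constraints.}
\label{tab:results}
\vspace{5pt}
\begin{tabular}{lll}
\toprule
\textbf{Metrics} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Averages of smooth non-convex terms, e.g.\ ratios & $2^{\cO(1/(\gamma\eps))}$ (Thm.\ \ref{thm:oracle}) & $2^{\Omega(1/(\gamma\eps))}$ (Thm.\ \ref{thm:dichotomy})\\
Averages of Lipschitz terms in $\cO(1)$ rates each & $2^{\cO(1/(\gamma\eps^2))}$ (Cor.\ \ref{cor:terms}) & $2^{\Omega(1/(\gamma\eps^2))}$ (Thm.\ \ref{thm:liplower})\\
Arbitrary Lipschitz functions & $K^{\cO(1/(\gamma\eps^2))}$ (Thm.\ \ref{thm:cover}) & $K^{\Omega(1/(\gamma\eps^2))}$ (Thm.\ \ref{thm:liplower})\\
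\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Reductions to cost-sensitive learning are known for convex metrics and for a single ratio \cite{NRSA15}, for linear constraints \cite{Agarwal18}, and for combinations of these with convex constraints \cite{NCG19,Nar24}. Cotter et al.\ \cite{CJS19} introduced games in which only the model player uses surrogates. We use that idea, together with the slack-variable formulation of \cite{NCG19}.

The closest results for non-convex metrics are the following. Alabi et al.\ \cite{AIK18} optimize any Lipschitz function of $K$ rates by searching a $K$-dimensional grid, which takes polynomial time for constant $K$. Celis et al.\ \cite{Celis19} enforce one parity requirement on a ratio, across any number of groups, by guessing the common value of the ratio. For $m$ separate requirements they solve about $\eps^{-m}$ subproblems. Approximation schemes for sums of ratios over a polytope likewise fix the number of ratios \cite{DL11}. Omnipredictors \cite{Hu23} reduce constrained learning on disjoint groups to a post-processing problem, which remains non-convex if the metric is. General methods for weakly convex optimization find stationary points \cite{DD19}.

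Our algorithm draws on several ideas from other areas. Repairing a violated constraint by a random move, and restarting, is the principle of Sch\"oning's satisfiability algorithm \cite{Schoning99}. Diakonikolas et al.\ \cite{DKM19} learn large-margin halfspaces by repeatedly guessing a correction from the second-moment matrix of the misclassified points. Their use of a trace bound to make the cost of guessing independent of the dimension is the closest precedent we know for our analysis. Density also underlies the approximation schemes of Frieze and Kannan \cite{FK99}. The rule for switching between the objective and a violated constraint is Polyak's \cite{Polyak67}. Theorem \ref{thm:cover} is an application of the regularity argument of Trevisan et al.\ \cite{TTV09}. Convex envelopes are a standard relaxation for separable problems \cite{UB16}, and our proof that they are optimal adapts the partition systems of Feige \cite{Feige98}, in the spirit of \cite{DMMS20}.

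\section{Problem Setup and Contributions}
\textbf{Notations.} We write $[K]=\{1,\ldots,K\}$ and $(z)_+=\max\{z,0\}$. For vectors indexed by the $n$ training examples, we use the normalized inner product $\langle u,u'\rangle=\frac1n\sum_i u_iu'_i$, its norm $\|u\|$, and the projection $\Pi_\cU$ onto a closed convex set $\cU$ in this norm. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual unnormalized ones.

Fix a training sample $(x_1,y_1),\ldots,(x_n,y_n)$ with labels in $\{\pm1\}$, and classifiers $h_\theta$ indexed by $\theta\in\Theta$. The error vector of $\theta$ has entries $e_\theta(i)=\mathbb{I}\{h_\theta(x_i)\ne y_i\}$. We are given sets $A_1,\ldots,A_K\subseteq[n]$, which may overlap arbitrarily, with
\[
|A_k|\ \ge\ \gamma n\qquad\text{for all }k\in[K].
\]
The rate $R_k(\theta)$ is the fraction of $A_k$ that $h_\theta$ misclassifies. For instance, the positive and the negative examples of a group give its false-negative rate $\FNR$ and false-positive rate $\FPR$. Let $w_k=\frac{n}{|A_k|}\mathbf{1}_{A_k}$ and $Wu=(\langle w_1,u\rangle,\ldots,\langle w_K,u\rangle)$. Then the vector of rates is $\bR(\theta)=We_\theta$, and
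\begin{equation}
\|w_k\|^2=n/|A_k|\le 1/\gamma.
\label{eq:wnorm}
\end{equation}
A stochastic model $\mu\in\Delta_\Theta$ is a finitely supported distribution over $\Theta$. We set $e_\mu=\E_{\theta\sim\mu}[e_\theta]\in[0,1]^n$ and $\bR(\mu)=We_\mu$.

\subsection{Non-convex Rate Metrics as Objective and Constraints}
Let $\Xi\subseteq[0,1]^K$ be a closed convex set that contains $\bR(\theta)$ for all $\theta$. Given metrics $\phi^0,\ldots,\phi^J:\Xi\to\R$, we wish to solve
\begin{equation}
\min_{\mu\in\Delta_\Theta}\ \phi^0(\bR(\mu))\quad\text{s.t.}\quad \phi^j(\bR(\mu))\le0,\ \ \forall j\in[J].
\tag{P}\label{eq:P}
\end{equation}
We assume that \eqref{eq:P} is feasible, and denote an optimal solution by $\mu^*$. A model $\mu$ is an \emph{$\eps$-solution} if $\phi^0(\bR(\mu))\le\phi^0(\bR(\mu^*))+\eps$ and $\phi^j(\bR(\mu))\le\eps$ for all $j\in[J]$. In place of convexity, we use the following condition.

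\begin{defn}\label{def:regular}
A metric $\phi:\Xi\to\R$ is \emph{$(L,\rho)$-regular} if it is $L$-Lipschitz in the $\ell_\infty$-norm, and at each $\xi\in\Xi$ we can compute a vector $g\in\R^K$ with $\|g\|_1\le L$ and a probability vector $p$ on $[K]$ such that
\begin{equation}
\phi(\xi')\ \ge\ \phi(\xi)+g^\top(\xi'-\xi)-\rho\sum_{k=1}^Kp_k(\xi'_k-\xi_k)^2\qquad\text{for all }\xi'\in\Xi.
\label{eq:regular}
\end{equation}
\end{defn}

A convex Lipschitz metric is regular with $\rho=0$. By Taylor's theorem, a twice continuously differentiable function of $d$ rates whose Hessian is at least $-\chi I$ is regular with $\rho=d\chi/2$. Averages and maxima of any number of $(L,\rho)$-regular metrics are again $(L,\rho)$-regular: average the pairs $(g,p)$, or use the pair of a term that attains the maximum. Section \ref{sec:ratios} gives the constants for sums of ratios.

\subsection{Limitations with Existing Methods}
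The game-based analysis of \cite{NCG19} relies on strong duality in the slack variables. For a non-convex metric this fails, since the Fenchel conjugate does not distinguish a function from its convex envelope. Grid search avoids duality, but its cost grows quickly with overlapping groups. Suppose that there are $d$ binary attributes, and that we track the F-measure on each intersection of two attributes. Then the grid has $\Theta(d^2)$ dimensions, although every group may contain a constant fraction of the population.

\subsection{Our Contributions}
\begin{itemize}
\item We solve \eqref{eq:P} for all regular metrics with $\cO(e^{\rho/(2\gamma\eps)})$ runs of a polynomial-length game (Theorem \ref{thm:oracle}). No monotonicity or strict feasibility is needed.
\item For monotone metrics we remove the oracle. The output satisfies the constraints on the true rates to within $\eps$, and competes with the global optimum of the surrogate problem (Theorem \ref{thm:surrogate}).
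\item We apply both results to sums of ratios, the case left without guarantees in \cite{NCG19}, and extend the oracle-based approach to all Lipschitz metrics (Section \ref{sec:cases}).
\item We show that the dependence of each exponent in Table \ref{tab:results} on $\gamma$ and $\eps$ is optimal. We also determine the exact polynomial-time approximation threshold for macro-averages when $\gamma$ is unrestricted (Section \ref{sec:lower}).
\end{itemize}

\section{Regular Rate Metrics}
Throughout this section $\phi^0,\ldots,\phi^J$ are $(L,\rho)$-regular, with $L>0$.

\subsection{Three-player Game Formulation}
As in \cite{NCG19}, slack variables $\xi$ stand in for the rates inside the metrics, and multipliers $\lambda$ tie them to the rates of the model. For the $j$-th metric the payoff is
\[
\phi^j(\xi)+L\,\lambda^\top(\bR(\theta)-\xi).
\]
The $\theta$- and $\xi$-players minimize the payoff. The $\lambda$-player maximizes it over the convex hull $\Lambda$ of a finite subset $V$ of the unit $\ell_1$-ball.

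For each move of the $\xi$-player, the other two players play for $S$ rounds (Algorithm \ref{algo:match}). They either find a model whose rates nearly match $\xi$, or find a direction that separates $\xi$ from the attainable rates. The $\xi$-player then moves once (Algorithm \ref{algo:main}). It represents its position as $\xi=Wu$, where $u\in\cU\subseteq\R^n$ is a vector of virtual errors.

The parameters depend on a bound $B>0$ on the distance from the initial point $u^1$ to the error vector of the comparator. We set
\begin{equation}
\beta=\frac1{B^2}+\frac{2\rho}{\gamma\eps},\qquad
\eta=\frac{\gamma\eps}{16L^2+4\rho\eps},\qquad
\sigma=\sqrt{\frac{2\eta\rho}{\beta}},\qquad
T=\Big\lceil(1+\beta B^2)\Big(1+\frac{8}{\beta\eta\eps}\Big)\Big\rceil.
\label{eq:params}
\end{equation}
Since $\beta B^2\ge1$, we have $T=\cO\big(1+B^2(L^2+\rho\eps)/(\gamma\eps^2)\big)$.

\begin{algorithm}[t]
\caption{$\textsc{Match}(\xi)$: the $\theta$- and $\lambda$-players}
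\label{algo:match}
\begin{algorithmic}
\FOR{$s=1$ to $S$}
\STATE Give each $z\in V$ the weight $\exp\big(\sqrt{2\ln|V|/S}\,\sum_{s'<s}z^\top(\bR(\theta^{s'})-\xi)\big)$
\STATE Let $\lambda^s$ be the weighted mean of $V$
\STATE Choose $\theta^s$ by an oracle call (Section \ref{sec:oracle}) or by a surrogate gradient step (Section \ref{sec:surrogate})
\ENDFOR
\RETURN $\bar\mu=\mathrm{Unif}(\theta^1,\ldots,\theta^S)$ and $\bar\lambda=\frac1S\sum_s\lambda^s$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One run of the randomized game: the $\xi$-player}
\label{algo:main}
\begin{algorithmic}
\STATE Initialize: $u^1\in\cU$
\FOR{$t=1$ to $T$}
\STATE $\xi^t=Wu^t$ and $(\mu^t,\bar\lambda^t)=\textsc{Match}(\xi^t)$
\STATE Let $j_t$ be any $j\in[J]$ with $\phi^j(\bR(\mu^t))>\eps$, and let $j_t=0$ if there is none
\STATE Compute $(g^t,p^t)$ for $\phi^{j_t}$ at $\xi^t$ as in Definition \ref{def:regular}, and set $v^t=g^t-L\bar\lambda^t$
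\IF{a fair coin shows heads}
\STATE $u^{t+1}=\Pi_\cU\big(u^t-\eta\sum_kv^t_kw_k\big)$ \hfill [gradient step]
\ELSE
\STATE $u^{t+1}=\Pi_\cU(u^t\pm\sigma w_k)$, with $k\sim p^t$ and an independent uniform sign \hfill [perturbation]
\ENDIF
\ENDFOR
\RETURN $\mu^1,\ldots,\mu^T$
\end{algorithmic}
\end{algorithm}

The two kinds of move complement each other. If $\mu^t$ is not an $\eps$-solution, then by \eqref{eq:regular} either the gradient step makes progress towards $e_{\mu^*}$, or $\xi^t$ is far from $\bR(\mu^*)$ on the rates weighted by $p^t$. In the second case we do not know which way to move, and a random move may increase the distance to $e_{\mu^*}$ on average. It nevertheless increases the expectation of the potential $\exp(-\beta\|u^t-e_{\mu^*}\|^2)$. This potential cannot exceed one, and so the run must succeed with probability comparable to the initial value of the potential.

\subsection{Oracle-based Optimizer}
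\label{sec:oracle}
\begin{defn}
A $\nu$-approximate cost-sensitive oracle takes $\lambda\in\R^K$ with $\|\lambda\|_1\le1$, and returns $\theta\in\Theta$ with $\lambda^\top\bR(\theta)\le\min_{\theta'\in\Theta}\lambda^\top\bR(\theta')+\nu$. It is \emph{exact} if $\nu=0$.
\end{defn}
An oracle call is a weighted classification problem, in which an example of negative weight has its label flipped. We let $\theta^s$ be the oracle's answer to $\lambda^s$. We let $V$ consist of the $2K$ signed coordinate vectors, and set
\[
\cU=\{u\in[0,1]^n: Wu\in\Xi\},\qquad u^1=\Pi_\cU(\tfrac12\mathbf{1}),\qquad B=\tfrac12,\qquad S=\lceil128L^2\ln(2K)/\eps^2\rceil.
\]

\begin{thm}\label{thm:oracle}
Suppose $\nu\le\eps/(8L)$. With probability at least
\[
\frac15\exp\Big(-\frac{\rho}{2\gamma\eps}\Big),
\]
one of the models returned by Algorithm \ref{algo:main} is an $\eps$-solution of \eqref{eq:P}. Consequently, suppose we make $\lceil5\ln(1/\delta)\,e^{\rho/(2\gamma\eps)}\rceil$ independent runs, and select the model with the least objective among those that violate no constraint by more than $\eps$. This gives an $\eps$-solution with probability at least $1-\delta$.
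\end{thm}
The proof is in Appendix \ref{app:main}. A run makes $ST$ oracle calls, which is logarithmic in $K$ and independent of $n$ and $J$. Apart from evaluating rates and metrics, it needs $T$ projections. A projection is coordinate-wise clipping when $\Xi=[0,1]^K$, and a convex quadratic program when $\Xi$ is a polytope.

\begin{rem}[\textbf{Accurate comparators are easier to find}]
Suppose $\mu^*$ has training error at most $b>0$. Then $\|e_{\mu^*}\|^2\le b$, so we may take $u^1=\Pi_\cU(\mathbf{0})$ and $B^2=b$. The same proof gives a success probability of at least $\frac15\exp(-2\rho b/(\gamma\eps))$. The exponent then depends on $\eps$ only through the relative accuracy $\eps/b$.
\end{rem}

\begin{rem}[\textbf{Population rates}]
Suppose the population rates of all models lie in $\Xi$ and are within $\eps/L$ of their training rates. Solve \eqref{eq:P} on the sample with each constraint relaxed by $\eps$. The population optimum is feasible for this problem, so by the Lipschitz property an $\eps$-solution is a $3\eps$-solution on the population. Uniform convergence of the $K$ rates is therefore enough.
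\end{rem}

\subsection{Surrogate-based Optimizer}
\label{sec:surrogate}
We next remove the oracle. Let $\Theta$ be a compact convex set of Euclidean diameter at most $B_\Theta$. Let $\tilde e_\theta(i)\ge e_\theta(i)$ be surrogate losses that are convex in $\theta$, such as hinge losses of a linear model. Write $\tbR(\theta)=W\tilde e_\theta$, and suppose that the subgradients of each $\tilde R_k$ have norm at most $B_\theta$. Since surrogates bound the rates only from above, we require the metrics to be \emph{monotone}, in the sense that
\begin{equation}
\phi^j(\xi')\le\phi^j(\xi)+L\max_k(\xi'_k-\xi_k)_+\qquad\text{for all }\xi,\xi'\in\Xi.
\label{eq:monotone}
\end{equation}
On a box, this holds for every non-decreasing $L$-Lipschitz function.

The $\theta$-player starts at any $\theta^1\in\Theta$. It obtains $\theta^{s+1}$ by a projected subgradient step on $\theta\mapsto(\lambda^s)^\top\tbR(\theta)$, with step size $B_\Theta/(B_\theta\sqrt S)$. The other players use the true rates. We let $V$ consist of $\mathbf{0}$ and the $K$ positive coordinate vectors, and set
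\[
\cU=\{u\in\R^n:Wu\in\Xi\},\qquad u^1=\Pi_\cU(\mathbf{0}),\qquad
S=\big\lceil 64L^2\max\{2\ln(2K),B_\Theta^2B_\theta^2\}/\eps^2\big\rceil.
\]

\begin{thm}\label{thm:surrogate}
Suppose the metrics satisfy \eqref{eq:monotone}. Let $\tilde\theta\in\Theta$ be any model with $\|\tilde e_{\tilde\theta}\|\le B$, $\tbR(\tilde\theta)\in\Xi$ and $\phi^j(\tbR(\tilde\theta))\le0$ for all $j\in[J]$. With probability at least $\frac15\exp(-2\rho B^2/(\gamma\eps))$, one of the models $\mu$ returned by Algorithm \ref{algo:main} satisfies
\[
\phi^0(\bR(\mu))\le\phi^0(\tbR(\tilde\theta))+\eps\qquad\text{and}\qquad\phi^j(\bR(\mu))\le\eps,\ \ \forall j\in[J].
\]
\end{thm}
The proof is in Appendix \ref{app:main}. As in the convex results of \cite{NCG19}, the comparator is evaluated on surrogate rates and the output on true rates. Restarts amplify the success probability as before.

\section{Sums of Ratios and Non-smooth Metrics}
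\label{sec:cases}
\subsection{Case of Sum-of-ratios Metrics}
\label{sec:ratios}
Consider an objective and constraints that each have the form
\begin{equation}
\phi(\xi)=c_0+\sum_{m=1}^Mc_m\frac{\sN_m(\xi)}{\sD_m(\xi)},\qquad\sum_{m=1}^M|c_m|\le1.
\label{eq:ratios}
\end{equation}
Here $\sN_m$ and $\sD_m$ are affine, scaled so that $\|\nabla\sN_m\|_1\le1$ and $\|\nabla\sD_m\|_1\le1$. The coefficients $c_m$ may have either sign. Their normalization means that accuracy is measured on the scale of an average of ratios; for an unnormalized sum of $M$ ratios the error is $M\eps$. As in \cite{NCG19}, we assume that the rates of every model satisfy $0\le\sN_m\le\sD_m$ and $\sD_m\ge a$, for some $a>0$. We let $\Xi\subseteq[0,1]^K$ be the polytope defined by all these inequalities.

For a group with a fraction $\pi$ of positive labels,
\[
1-F_1=\frac{\pi\,\FNR+(1-\pi)\,\FPR}{2\pi-\pi\,\FNR+(1-\pi)\,\FPR},
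\]
so the assumption holds on the whole square with $a=\pi$. For precision, $a$ is a lower bound on the fraction of the group that is predicted positive.

\begin{cor}\label{cor:ratios}
Metrics of the form \eqref{eq:ratios} are $(2/a,\,2/a^2)$-regular. Hence, for any number of ratios and constraints, one run of the oracle-based optimizer returns an $\eps$-solution with probability at least $\frac15\exp(-1/(a^2\gamma\eps))$. Moreover, at the cost of doubling $K$ and halving $\gamma$, the metrics can be rewritten to satisfy \eqref{eq:monotone}, so that Theorem \ref{thm:surrogate} applies.
\end{cor}

\subsection{Case of Lipschitz Metrics}
A metric with a concave kink is not regular. If each of its terms involves only a few rates, it can be approximated by a regular metric, and the exponent remains independent of $K$ and $J$.

\begin{cor}\label{cor:terms}
Let $d$ be a constant and $\Xi=[0,1]^K$. Suppose each metric is an average of $L$-Lipschitz functions of at most $d$ rates. Given an oracle with $\nu\le\eps/(32L\sqrt d)$, one run of Algorithm \ref{algo:main} on suitably modified metrics returns a $4\eps$-solution with probability at least $\frac15\exp(-dL^2/(2\gamma\eps^2))$.
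\end{cor}

For metrics with no structure beyond the Lipschitz property, the cost is still polynomial in $K$.

\begin{thm}\label{thm:cover}
Given an oracle with $\nu\le\eps/(8L)$, one can construct a list of at most $(2K+1)^{4L^2/(\gamma\eps^2)}$ stochastic models, using one call to \textsc{Match} for each. The list contains an $\eps$-solution of every feasible problem \eqref{eq:P} whose metrics are $L$-Lipschitz in the $\ell_\infty$-norm.
\end{thm}
The results of this section are proved in Appendix \ref{app:cases}.

\section{Lower Bounds}
\label{sec:lower}
Our lower bounds apply to unconstrained problems, and to algorithms that must return an element of $\Delta_\Theta$, as \eqref{eq:P} requires. When we count oracle calls, the algorithm may be randomized and computationally unbounded. It knows the sample, the sets $A_k$ and the metric, but learns about $\Theta$ only through an exact oracle. It must find an $\eps$-solution with probability at least $2/3$.

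For a function $f:[0,1]^2\to\R$ and $M$ groups, the \emph{macro-average} of $f$ is
\[
\Psi_f(\mu)=\frac1M\sum_{m=1}^Mf\big(\FNR_m(\mu),\FPR_m(\mu)\big).
\]
In our hard instances for $\Psi_f$, every group has equally many positive and negative examples. The F-measure loss then corresponds to $f(z)=(z_1+z_2)/(2-z_1+z_2)$, which is smooth and is strictly concave in $z_2$ for $z_1<1$.

\subsection{Case of Large Groups}
Let $f$ be twice continuously differentiable. Theorem \ref{thm:oracle} minimizes $\Psi_f$ with $2^{\cO(1/(\gamma\eps))}\log K$ oracle calls, and with polynomially many if $f$ is convex. There is no intermediate case.

\begin{thm}\label{thm:dichotomy}
Let $f:[0,1]^2\to\R$ be twice continuously differentiable and not convex. There are constants $c,\eps_0>0$ for which the following hold.
\begin{enumerate}
\item For all $\gamma\le1/4$ and $\eps\le\eps_0$, minimizing $\Psi_f$ to accuracy $\eps$ requires $2^{c/(\gamma\eps)}$ oracle calls, on instances with $n,K=\cO(1/(\gamma\eps))$.
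\item Assume randomized Gap-ETH (Appendix \ref{app:prelim}). Then no algorithm minimizes $\Psi_f$ to accuracy $\eps$ in time $2^{c/(\gamma\eps)}\,\mathrm{poly}(n,K)$, even for explicitly described model classes with a polynomial-time exact oracle. This remains true if either $\gamma\le 1/4$ or $\eps\le\eps_0$ is held fixed.
\end{enumerate}
\end{thm}

The other two rows of Table \ref{tab:results} are also tight.

\begin{thm}\label{thm:liplower}
For all $\gamma\le1/2$ and $\eps\le1/24$ there is an integer $N=\Theta(1/(\gamma\eps^2))$ with the following property. For every $q\ge16$, minimizing the $1$-Lipschitz metric $\frac1N\sum_{i=1}^N\min_{j\in[q]}R_{ij}$ of $K=qN$ rates to accuracy $\eps$ requires $\frac23q^{N/4}-1$ oracle calls.
\end{thm}
Taking $q=16$ matches Corollary \ref{cor:terms}. Taking $q\ge N$ gives $q^{N/4}\ge K^{N/8}$, which matches Theorem \ref{thm:cover}. Both theorems are proved in Appendix \ref{app:lower}.

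\subsection{Case of Arbitrarily Small Groups}
It remains to ask what can be achieved in polynomial time without a lower bound on $\gamma$. Define
\[
\Delta(f)=\sup_Z\ \big\{f(\E[Z])-\E[f(Z)]\big\},
\]
where $Z$ ranges over finitely supported random points in $[0,1]^2$. This is the largest gap between $f$ and its convex envelope, and it is zero exactly when $f$ is convex.

\begin{thm}\label{thm:envelope}
Fix a Lipschitz function $f:[0,1]^2\to\R$ and $\eps>0$.
\begin{enumerate}
\item Given an exact oracle, $\Psi_f$ can be minimized to within $\Delta(f)+\eps$ in polynomial time, for any groups.
\item If $\eps<\Delta(f)$, it is NP-hard to minimize $\Psi_f$ to within $\Delta(f)-\eps$. This holds even for disjoint groups and model classes with a polynomial-time exact oracle.
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{app:envelope}. For small groups, running a convex method on the convex envelope is therefore optimal in the worst case.

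\section{Conclusion}
We have shown that a three-player game with one randomized player finds globally near-optimal classifiers under any number of non-convex rate constraints. The number of restarts depends on the curvature of the metrics, the accuracy and the size of the smallest group. Its dependence on the last two is optimal for every smooth non-convex macro-average. Our results are worst-case statements, and we have not evaluated the algorithm empirically. The bound on the number of restarts is large for small $\eps$, and grid search remains preferable when there are only a few rates. Our lower bounds do not cover learners that may output classifiers outside $\Delta_\Theta$.

\appendix
\section{Preliminaries}
\label{app:prelim}
\paragraph{Online convex optimization.}
We use two standard regret bounds, both of which hold for every sequence of payoffs. Exponential weights over $|V|$ actions, with payoffs in $[-1,1]$ and learning rate $\sqrt{2\ln|V|/S}$, has average regret at most $\sqrt{2\ln|V|/S}$ after $S$ rounds \cite{CBL06}. Projected online subgradient descent on a convex set of diameter $B_\Theta$, with convex losses whose subgradients have norm at most $B_\theta$ and with step size $B_\Theta/(B_\theta\sqrt S)$, has average regret at most $B_\Theta B_\theta/\sqrt S$ \cite{Zinkevich03}. We also use the fact that $\|\Pi_\cU(u)-u^*\|\le\|u-u^*\|$ for $u^*\in\cU$.

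\paragraph{Gap-ETH.}
The randomized Gap Exponential Time Hypothesis \cite{Dinur16,MR17} asserts that there are $\alpha\in(0,1)$ and $c_*>0$ with the following property. No randomized algorithm with running time $\cO(2^{c_*m})$ can distinguish, with probability $2/3$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses. We use it only in part 2 of Theorem \ref{thm:dichotomy}.

\paragraph{Label cover.}
An instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e$. A labeling assigns elements of $\Sigma$ to the left vertices and elements of $\Sigma'$ to the right vertices. It satisfies $e$ if $\pi_e$ maps the left label of $e$ to its right label. For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where no labeling satisfies more than a $\delta$ fraction \cite{ALMSS98,Raz98,Feige98}.

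\section{Proofs of Theorems \ref{thm:oracle} and \ref{thm:surrogate}}
\label{app:main}
We begin with the guarantee for the $\theta$- and $\lambda$-players. Call $r$ a \emph{comparator vector} if $r=\bR(\mu)$ for some $\mu\in\Delta_\Theta$ in the oracle setting, or if $r=\tbR(\theta)$ for some $\theta\in\Theta$ in the surrogate setting.

\begin{lem}\label{lem:match}
In either setting, let $\xi\in[0,1]^K$ and $(\bar\mu,\bar\lambda)=\textsc{Match}(\xi)$. Then $\|\bar\lambda\|_1\le1$, and every comparator vector $r$ satisfies
\[
\max_{\lambda\in\Lambda}\lambda^\top(\bR(\bar\mu)-\xi)\ \le\ \bar\lambda^\top(r-\xi)+\frac{\eps}{4L}.
\]
\end{lem}
\begin{proof}
The first claim holds because $\bar\lambda\in\Lambda$. The payoffs of the $\lambda$-player lie in $[-1,1]$, and $|V|\le2K$. The regret bound for exponential weights and the choice of $S$ give
\[
\max_{\lambda\in\Lambda}\lambda^\top(\bR(\bar\mu)-\xi)\le\frac1S\sum_s(\lambda^s)^\top\bR(\theta^s)-\bar\lambda^\top\xi+\frac\eps{8L}.
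\]
It remains to show that $\frac1S\sum_s(\lambda^s)^\top\bR(\theta^s)\le\bar\lambda^\top r+\eps/(8L)$. In the oracle setting, this follows by averaging the inequalities $(\lambda^s)^\top\bR(\theta^s)\le(\lambda^s)^\top r+\nu$. In the surrogate setting $\lambda^s\ge0$, so $\theta\mapsto(\lambda^s)^\top\tbR(\theta)$ is convex and is at least $(\lambda^s)^\top\bR(\theta)$. The claim then follows from the regret bound for subgradient descent, since $B_\Theta B_\theta/\sqrt S\le\eps/(8L)$.
\end{proof}

\subsection{General Convergence Result}
The next result concerns the $\xi$-player alone. It allows $v^t$ and $p^t$ to be chosen adversarially, which is why the number of constraints plays no role.

\begin{thm}\label{thm:general}
Let $\cU\subseteq\R^n$ be closed and convex, and fix $u^1,u^*\in\cU$ with $\|u^1-u^*\|\le B$. In round $t$, let a vector $v^t$ with $\|v^t\|_1\le2L$ and a probability vector $p^t$ be chosen in any way from the history. Let $u^{t+1}$ then be obtained as in Algorithm \ref{algo:main}, with the parameters \eqref{eq:params}. Write $\xi^t=Wu^t$, $r=Wu^*$ and
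\[
\Gap_t=(v^t)^\top(\xi^t-r)+\rho\sum_kp^t_k(\xi^t_k-r_k)^2.
\]
With probability at least $\frac15\exp(-2\rho B^2/(\gamma\eps))$, some $t\le T$ has $\Gap_t\le3\eps/4$.
\end{thm}
\begin{proof}
Let $\Phi_t=\exp(-\beta\|u^t-u^*\|^2)\in(0,1]$. Let $\E_t$ denote expectation conditioned on everything before the coin toss of round $t$. Fix $t$, and write
\[
d=u^t-u^*,\qquad X=\sum_kv^t_k\langle w_k,d\rangle,\qquad Q=\sum_kp^t_k\langle w_k,d\rangle^2,
\]
so that $\Gap_t=X+\rho Q$. If $u^{t+1}=\Pi_\cU(u^t+z)$, then $\|u^{t+1}-u^*\|\le\|d+z\|$, and therefore
\begin{equation}
\Phi_{t+1}/\Phi_t\ \ge\ \exp\big(-2\beta\langle z,d\rangle-\beta\|z\|^2\big).
\label{eq:step}
\end{equation}

\textbf{Gradient step.} By \eqref{eq:wnorm} and the triangle inequality, $\|\sum_kv^t_kw_k\|^2\le4L^2/\gamma$. Using \eqref{eq:step} and $e^x\ge1+x$,
\begin{equation}
\Phi_{t+1}/\Phi_t\ \ge\ 1+2\beta\eta X-4\beta\eta^2L^2/\gamma.
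\label{eq:grad}
\end{equation}

\textbf{Perturbation.} We average \eqref{eq:step} over $k$ and the sign, and use \eqref{eq:wnorm} and $\cosh x\ge1+x^2/2$. Given that the coin shows tails, the conditional expectation of $\Phi_{t+1}/\Phi_t$ is at least
\[
e^{-\beta\sigma^2/\gamma}\sum_kp^t_k\cosh\big(2\beta\sigma\langle w_k,d\rangle\big)\ \ge\ \Big(1-\frac{\beta\sigma^2}\gamma\Big)\big(1+2\beta^2\sigma^2Q\big).
\]
By \eqref{eq:params}, $\beta\sigma^2=2\eta\rho$ and $2\eta\rho/\gamma\le1/2$. The right-hand side is therefore at least
\begin{equation}
1-2\eta\rho/\gamma+2\beta\eta\rho\,Q.
\label{eq:kick}
\end{equation}

\textbf{One round.} Averaging \eqref{eq:grad} and \eqref{eq:kick} gives
\[
\frac{\E_t[\Phi_{t+1}]}{\Phi_t}\ \ge\ 1+\beta\eta\Big(\Gap_t-\frac{2\eta L^2}\gamma-\frac\rho{\beta\gamma}\Big)\ \ge\ 1+\beta\eta\Big(\Gap_t-\frac\eps8-\frac\eps2\Big),
\]
where the last step uses \eqref{eq:params}. Set $\kappa=\beta\eta\eps/8$. We have shown that $\E_t[\Phi_{t+1}]\ge(1+\kappa)\Phi_t$ whenever $\Gap_t>3\eps/4$.

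\textbf{Stopping.} Let $\tau$ be the first $t\le T$ with $\Gap_t\le3\eps/4$, and let $\tau=T+1$ if there is none. Define
\[
Z_t=(1+\kappa)^{1-\min\{t,\tau\}}\,\Phi_{\min\{t,\tau\}}.
\]
For $t\le T$, the event $\{\tau\le t\}$ is determined before the coin toss of round $t$. On this event $Z_{t+1}=Z_t$, and on its complement $\E_t[Z_{t+1}]\ge Z_t$. Hence $\E[Z_{T+1}]\ge Z_1\ge e^{-\beta B^2}$.

On the other hand, $Z_{T+1}\le1$ always, and $Z_{T+1}\le(1+\kappa)^{-T}$ if $\tau=T+1$. Since $\ln(1+\kappa)\ge\kappa/(1+\kappa)$, the choice of $T$ gives $(1+\kappa)^{-T}\le e^{-1-\beta B^2}$. Therefore
\[
\P(\tau\le T)\ \ge\ (1-e^{-1})\,e^{-\beta B^2}\ =\ (1-e^{-1})\,e^{-1}\exp\Big(-\frac{2\rho B^2}{\gamma\eps}\Big),
\]
and $(1-e^{-1})e^{-1}>1/5$.
\end{proof}

\subsection{Corollary for the Oracle-based and Surrogate-based Optimizers}
\begin{proof}[Proof of Theorems \ref{thm:oracle} and \ref{thm:surrogate}]
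Take $u^*=e_{\mu^*}$ in the oracle setting, and $u^*=\tilde e_{\tilde\theta}$ in the surrogate setting. In both, $u^*\in\cU$, and $r=Wu^*\in\Xi$ is a comparator vector with $\phi^j(r)\le0$ for all $j\in[J]$. We also have $\|u^1-u^*\|\le B$, because $\|\frac12\mathbf{1}-u^*\|\le\frac12$ in the first setting and $\|u^*\|\le B$ in the second. Finally $\|v^t\|_1\le2L$, so Theorem \ref{thm:general} applies.

Consider a round with $\Gap_t\le3\eps/4$, and write $\phi=\phi^{j_t}$. The quantity $\max_{\lambda\in\Lambda}\lambda^\top z$ equals $\|z\|_\infty$ in the oracle setting, and $\max_k(z_k)_+$ in the surrogate setting. The Lipschitz property in the first case, and \eqref{eq:monotone} in the second, therefore give the first line of
\begin{align*}
\phi(\bR(\mu^t))&\le\phi(\xi^t)+L\max_{\lambda\in\Lambda}\lambda^\top(\bR(\mu^t)-\xi^t)\\
&\le\phi(\xi^t)+L(\bar\lambda^t)^\top(r-\xi^t)+\eps/4&&\text{(by Lemma \ref{lem:match})}\\
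&\le\phi(r)+(g^t-L\bar\lambda^t)^\top(\xi^t-r)+\rho\sum_kp^t_k(\xi^t_k-r_k)^2+\eps/4&&\text{(by \eqref{eq:regular})}\\
&=\phi(r)+\Gap_t+\eps/4\ \le\ \phi(r)+\eps.
\end{align*}
If $j_t\ge1$, this gives $\phi^{j_t}(\bR(\mu^t))\le\eps$, which contradicts the choice of $j_t$. So $j_t=0$. This means that $\mu^t$ violates no constraint by more than $\eps$, and the display shows that $\phi^0(\bR(\mu^t))\le\phi^0(r)+\eps$.

This proves Theorem \ref{thm:surrogate} and, with $B=1/2$, the first claim of Theorem \ref{thm:oracle}. For the second claim, the probability that all runs fail is at most $e^{-\ln(1/\delta)}=\delta$. If some run succeeds, the selection rule returns an $\eps$-solution.
\end{proof}

\section{Proofs for Section \ref{sec:cases}}
\label{app:cases}
\subsection{Proof of Corollary \ref{cor:ratios}}
Consider one ratio $F=\sN/\sD$ and points $\xi,\xi'\in\Xi$. Write $z=\xi'-\xi$, $x=\nabla\sN^\top z$ and $y=\nabla\sD^\top z$. Direct computation gives
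\begin{equation}
F(\xi')-F(\xi)=\frac{x-F(\xi)y}{\sD(\xi')},\qquad\nabla F(\xi)^\top z=\frac{x-F(\xi)y}{\sD(\xi)}.
\label{eq:ratio}
\end{equation}
Since $F(\xi)\in[0,1]$, the function $F$ is $(2/a)$-Lipschitz, and $\nabla F=(\nabla\sN-F\nabla\sD)/\sD$ has $\ell_1$-norm at most $2/a$. Subtracting the two identities,
\[
\big|F(\xi')-F(\xi)-\nabla F(\xi)^\top z\big|=\frac{|x-F(\xi)y|\,|y|}{\sD(\xi)\sD(\xi')}\le\frac{x^2+3y^2}{2a^2}\le\frac2{a^2}\sum_k\frac{|\partial_k\sN|+3|\partial_k\sD|}4\,z_k^2.
\]
The last step is the Cauchy--Schwarz inequality. The weights on the right sum to at most one, and can be increased to form a probability vector. Thus $F$ and $-F$ are both $(2/a,2/a^2)$-regular. The same holds for \eqref{eq:ratios}, which is a constant plus a convex combination of such functions and zero. Theorem \ref{thm:oracle} now gives the stated probability.

For the last claim, append a copy of the sample with flipped labels. This halves $\gamma$, and the rate on the copy of $A_k$ is $R'_k=1-R_k$. Substituting $1-R'_k$ for $R_k$ reverses the sign of any chosen coefficient of an affine function, and changes neither its value on models nor the $\ell_1$-norm of its gradient. We can therefore arrange that $\nabla\sN_m\ge0\ge\nabla\sD_m$ when $c_m\ge0$, and that $\nabla\sN_m\le0\le\nabla\sD_m$ when $c_m<0$. Define $\Xi\subseteq[0,1]^{2K}$ by the rewritten inequalities. The first identity in \eqref{eq:ratio} shows that the $m$-th term increases by at most $|c_m|(2/a)\max_k(z_k)_+$ from $\xi$ to $\xi'$. Summing over $m$ gives \eqref{eq:monotone}.\qed

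\subsection{Proof of Corollary \ref{cor:terms}}
We use a discrete version of the classical sup-convolution. Let $f:[0,1]^d\to\R$ be one of the terms, and set $\delta=\eps/L$. Let $G\subseteq[0,1]^d$ be a finite grid that comes within Euclidean distance $\delta$ of every point of the cube. Define
\[
\hat f(z)=\max_{z'\in G}\Big\{f(z')-\frac L\delta\|z-z'\|_2^2\Big\}.
\]
A grid point at distance $t$ from $z$ contributes at most $f(z)+Lt-Lt^2/\delta\le f(z)+\eps/4$. The nearest grid point contributes at least $f(z)-2\eps$. Hence $f-2\eps\le\hat f\le f+\eps/4$. Moreover, every maximizer has $Lt-Lt^2/\delta\ge-2L\delta$, and so $t\le2\delta$.

The gradient of a maximizing quadratic thus has $\ell_2$-norm at most $4L$, and $\ell_1$-norm at most $4L\sqrt d$. It follows that $\hat f$ is $4L\sqrt d$-Lipschitz. The maximizing quadratic lies below $\hat f$ everywhere, which gives \eqref{eq:regular} with $\rho=dL^2/\eps$ and with $p$ uniform on the $d$ rates.

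Replace each term $f$ by $\hat f-\eps/4$. Each new metric lies between $\phi^j-9\eps/4$ and $\phi^j$. Hence $\mu^*$ remains feasible, and an $\eps$-solution of the new problem is a $(13\eps/4)$-solution of the original one. Theorem \ref{thm:oracle} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:cover}}
Set $\delta=\eps/(4L)$. A \emph{move} adds $\pm\gamma\delta w_k$ to $u$, for some $k$, and clips the result to $[0,1]^n$. Enumerate all sequences of at most $1/(4\gamma\delta^2)=4L^2/(\gamma\eps^2)$ moves that start from $\frac12\mathbf{1}$. For each endpoint $u$, add the model returned by $\textsc{Match}(Wu)$ to the list. The size of the list is as claimed.

Fix any $\mu\in\Delta_\Theta$. If $|\langle w_k,u-e_\mu\rangle|>\delta$ for some $k$, then by \eqref{eq:wnorm} one of the two moves along $w_k$ decreases $\|u-e_\mu\|^2$ by at least $2\gamma\delta^2-\gamma\delta^2=\gamma\delta^2$. Initially $\|u-e_\mu\|^2\le1/4$. Some enumerated endpoint therefore has $\|Wu-\bR(\mu)\|_\infty\le\delta$.

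By Lemma \ref{lem:match}, the corresponding model $\bar\mu$ has $\|\bR(\bar\mu)-Wu\|_\infty\le2\delta$. Every $L$-Lipschitz metric thus differs by at most $3L\delta<\eps$ between $\bar\mu$ and $\mu$. Taking $\mu=\mu^*$ completes the proof.\qed

\section{Proofs of Theorems \ref{thm:dichotomy} and \ref{thm:liplower}}
\label{app:lower}
In all our constructions the examples have distinct features, so every error pattern defines a classifier. We first state two lemmas. The first shows that a good model can be hidden behind midpoints.

\begin{lem}\label{lem:hide}
Let $\theta_1,\ldots,\theta_P$ be distinct classifiers, called \emph{candidates}, and let $\Theta_0$ be a set of other classifiers, called \emph{decoys}. Suppose that for all $i\ne j$ some decoy has the rate vector $\frac12(\bR(\theta_i)+\bR(\theta_j))$. Suppose also that the objective of every mixture of decoys exceeds that of every candidate by more than $\eps$. Then finding an $\eps$-solution requires at least $2P/3-1$ oracle calls in the worst case over the classes $\Theta=\Theta_0\cup\{\theta_I\}$, $I\in[P]$.
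\end{lem}
\begin{proof}
On input $\lambda$, let the oracle return the first decoy of least cost $\lambda^\top\bR$, unless $\theta_I$ is strictly cheaper, in which case it returns $\theta_I$. This oracle is exact. For each $\lambda$, at most one candidate is strictly cheaper than all decoys. Indeed, if two were, their midpoint would be too, and the midpoint is a decoy.

Draw $I$ uniformly, and fix the random bits of an algorithm that makes at most $C$ calls. Run it with every call answered by the first decoy of least cost. For all but at most $C$ values of $I$, this coincides with the true run. An $\eps$-solution must be supported on $\Theta_0\cup\{\theta_I\}$ and give positive mass to $\theta_I$, so the output of this run is correct for at most one value of $I$. The success probability is therefore at most $(C+1)/P$.
\end{proof}

The second lemma shows that every smooth non-convex metric can express the maximization of a Euclidean norm. A \emph{cell} is a set of $n_0$ positive and $n_0$ negative examples. A classifier \emph{has rates $z\in[0,1]^2$ on a cell} if it errs on the first $n_0z_1$ positives and the first $n_0z_2$ negatives, and on no other example of the cell. We use finitely many rational points $z$, and take $n_0$ to be a common denominator.

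\begin{lem}\label{lem:embed}
Let $f$ be as in Theorem \ref{thm:dichotomy}, and let $\zeta\in(0,1)$. There is a constant $c_1>0$ with the following property. Let $b\ge1$ be an integer, let $\ell$ be a power of two, and put $N=b\ell$. One can construct in polynomial time a sample of size $\cO(N)$, and $2N$ groups whose positive and negative parts each have mass $1/(4b)$. For each $y\in\{-1,0,1\}^N$ there is a classifier $\theta_y$, and $\bR(\theta_y)$ is an explicit affine function of $y$. Every mixture $\mu$ of these classifiers, with mean $\bar y=\E_\mu[y]$, satisfies
\begin{equation}
f_0-\frac{c_1}\ell\,\frac{\|\bar y\|_2^2}N\ \le\ \Psi_f(\mu)\ \le\ f_0-(1-\zeta)\frac{c_1}\ell\,\frac{\|\bar y\|_2^2}N,
\label{eq:embed}
\end{equation}
where $f_0$ is a constant.
\end{lem}
\begin{proof}
Since $f$ is not convex, its Hessian fails to be positive semidefinite at some interior point of the square. By continuity, there are a rational interior point $z$ and a rational vector $v$ with $v^\top\nabla^2f(z)v<0$. After scaling $v$ down by a rational factor, we have $z\pm v\in[0,1]^2$, and $-\frac{d^2}{dt^2}f(z+tv)\in[2(1-\zeta)c_1,\,2c_1]$ for all $|t|\le1$ and some $c_1>0$. Put $f_0=f(z)$. By Taylor's theorem,
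\begin{equation}
(1-\zeta)c_1t^2\ \le\ f_0-\tfrac12\big(f(z+tv)+f(z-tv)\big)\ \le\ c_1t^2\qquad\text{for }|t|\le1.
\label{eq:curve}
\end{equation}

The sample consists of $2N$ cells, indexed by $(i,+1)$ and $(i,-1)$ for $i\in[N]$. The classifier $\theta_y$ has rates $z\pm y_iv$ on the cell $(i,\pm1)$. Split $[N]$ into $b$ blocks of size $\ell$. For each block $I$, let $\chi\in\{\pm1\}^I$ range over the rows of a Hadamard matrix of order $\ell$ and their negations. The group $(I,\chi)$ is the union of the cells $(i,\chi_i)$ for $i\in I$. Its positive and negative parts each have mass $\ell n_0/(4Nn_0)=1/(4b)$.

Under $\mu$, the group $(I,\chi)$ has rates $z+t_{I,\chi}v$, where $t_{I,\chi}=\frac1\ell\sum_{i\in I}\chi_i\bar y_i\in[-1,1]$. The rows of a Hadamard matrix are orthogonal, so the average of $t_{I,\chi}^2$ over $\chi$ is $\ell^{-2}\sum_{i\in I}\bar y_i^2$. Its average over all groups is therefore $\|\bar y\|_2^2/(\ell N)$. Pairing $\chi$ with $-\chi$ and applying \eqref{eq:curve} gives \eqref{eq:embed}.
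\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
We prove each part with its own constants $c$ and $\eps_0$, and take the smaller values.

\textbf{Oracle calls.} Apply Lemma \ref{lem:embed} with $\zeta=1/4$ and $b=\lfloor1/(4\gamma)\rfloor$, and let $\ell$ be the largest power of two that is at most $c_1/(8\eps)$. Then $N=\Theta(1/(\gamma\eps))$. By taking $\eps_0$ small, we can make $N$ larger than any given constant.

Draw $P=\lfloor e^{N/256}\rfloor$ independent uniform vectors $y^1,\ldots,y^P\in\{\pm1\}^N$. By Hoeffding's inequality, a given pair has inner product greater than $N/8$ with probability at most $e^{-N/128}$. There are fewer than $e^{N/128}/2$ pairs, so we can fix the vectors so that all pairwise inner products are at most $N/8$.

Let the candidates be the classifiers $\theta_{y^i}$, and let the decoys be the classifiers $\theta_{(y^i+y^j)/2}$ for $i\ne j$. Each midpoint has squared norm at most $9N/16$, and by convexity so does every mixture of midpoints. By \eqref{eq:embed}, mixtures of decoys have objective at least $f_0-9c_1/(16\ell)$, and candidates have objective at most $f_0-3c_1/(4\ell)$. The difference is $3c_1/(16\ell)>\eps$. Lemma \ref{lem:hide} gives a lower bound of $2P/3-1=2^{\Omega(1/(\gamma\eps))}$.

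\textbf{Running time.} Let $\alpha$ be the constant of Gap-ETH, and apply Lemma \ref{lem:embed} with $\zeta=\alpha/12$. Consider a 3-CNF formula with $m$ clauses, each with three literal positions. We choose the parameters in one of two ways.
\begin{itemize}
\item If $\gamma$ is fixed, let $b=\lfloor1/(4\gamma)\rfloor$, let $\ell$ be the least power of two with $b\ell\ge3m$, and let $\eps=\alpha c_1/(24\ell)$.
\item If $\eps\le\alpha c_1/24$ is fixed, let $\ell$ be the largest power of two that is at most $\alpha c_1/(24\eps)$, let $b=\lceil3m/\ell\rceil$, and let $\gamma=1/(4b)$.
\end{itemize}
In both cases, for all large $m$,
\[
3m\le N\le6m,\qquad\eps\le\frac{\alpha c_1}{24\ell},\qquad\frac1{\gamma\eps}\le\frac{192N}{\alpha c_1}.
\]

A model is specified by an assignment $x$ of values $\pm1$ to the variables and, for each clause $C$, a local assignment $a_C\in\{\pm1\}^3$ to its three positions that satisfies $C$. The model is the classifier $\theta_y$, where $y$ has one coordinate for each position $i$ of each clause $C$:
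\[
y_{C,i}=\tfrac12\big(a_{C,i}+x_{\mathrm{var}(C,i)}\big).
\]
Here $\mathrm{var}(C,i)$ is the variable in that position. The remaining $N-3m$ coordinates of $y$ equal one. Any cost $\lambda^\top\bR$ is affine in $y$, so it is a sum of terms that each depend on one variable or on one local assignment. An exact oracle minimizes these terms separately, in polynomial time.

Suppose the formula is satisfiable. Then some model has $\|y\|_2^2=N$. By \eqref{eq:embed}, an $\eps$-solution has objective at most $f_0-(1-\alpha/8)c_1/\ell$, and hence has $\|\bar y\|_2^2\ge(1-\alpha/8)N$.

Suppose instead that every assignment violates at least $\alpha m$ clauses. If $x$ violates $C$, then $a_C$ disagrees with $x$ in some position, and that coordinate of $y$ is zero. Every model then has $\|y\|_2^2\le N-\alpha m\le(1-\alpha/6)N$, and by convexity the same bound holds for every mixture.

We can thus distinguish the two cases by computing $\|\bar y\|_2^2$ for the output. An algorithm with running time $2^{c/(\gamma\eps)}\,\mathrm{poly}(n,K)$ would do so in time $2^{1152\,cm/(\alpha c_1)}\,\mathrm{poly}(m)$. For small enough $c$, this contradicts Gap-ETH.\qed

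\subsection{Proof of Theorem \ref{thm:liplower}}
Let $b=\lfloor1/(2\gamma)\rfloor$, let $\ell$ be the largest odd integer less than $1/(144\eps^2)$, and put $N=b\ell=\Theta(1/(\gamma\eps^2))$. Split $[N]$ into $b$ blocks of size $\ell$. For each block $I$ and each matrix $x\in\{\pm1\}^{I\times[q]}$, the sample contains two examples. For $i\in I$ and $j\in[q]$, let $A_{ij}$ be the set of examples of block $I$ with $x_{ij}=1$. It has mass $1/(2b)\ge\gamma$.

For a word $a\in[q]^N$, let $\theta_a$ err on an example $x$ of block $I$ exactly when $\sum_{i\in I}x_{i,a_i}<0$. Then
\[
R_{ij}(\theta_a)=\tfrac12-\delta\,\mathbb{I}\{j=a_i\},\qquad\text{where}\quad\delta=2^{-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{3\sqrt\ell}>4\eps.
\]
At most $2^Nq^{N/2}$ words lie at Hamming distance less than $N/2$ from a given word. A greedy choice therefore gives at least $(\sqrt q/2)^N\ge q^{N/4}$ words with pairwise distances at least $N/2$. Their classifiers are the candidates, and each has objective $\frac12-\delta$.

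For two candidates, define a decoy that follows the first candidate on the first example of every pair, and the second candidate on the second example. Its rate vector is their midpoint. Its term $\min_jR_{ij}$ equals $\frac12-\delta$ where the two words agree, and $\frac12-\frac\delta2$ where they differ. Its objective is therefore at least $\frac12-\frac{3\delta}4$. The metric is concave, so the same bound holds for mixtures of decoys. Since $\delta/4>\eps$, Lemma \ref{lem:hide} completes the proof.\qed

\section{Proof of Theorem \ref{thm:envelope}}
\label{app:envelope}
Write $\Delta=\Delta(f)$, and let $L$ be a Lipschitz constant of $f$ in the $\ell_\infty$-norm.

\textbf{Upper bound.} The convex envelope of a continuous function on a compact convex set is the supremum of its affine minorants. So at each point of the square, some affine minorant of $f$ exceeds $f-\Delta-\eps/2$, and it does so on a neighborhood of that point. By compactness, the maximum $\hat f$ of finitely many such minorants satisfies
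\[
\hat f\ \le\ f\ \le\ \hat f+\Delta+\eps/2.
\]
The function $\hat f$ is convex and Lipschitz, and depends only on $f$ and $\eps$. Since $\gamma\ge1/n$, Theorem \ref{thm:oracle} with $\rho=0$ finds an $(\eps/2)$-minimizer $\mu$ of $\Psi_{\hat f}$ in polynomial time. Here $\sigma=0$, so perturbations leave $u$ unchanged and can be skipped, which makes the algorithm deterministic. Finally,
\[
\Psi_f(\mu)\ \le\ \min\Psi_{\hat f}+\Delta+\eps\ \le\ \min\Psi_f+\Delta+\eps.
\]

\textbf{Hardness.} By the definition of $\Delta$ and the continuity of $f$, there are rational points $z^1,\ldots,z^P\in[0,1]^2$, possibly with repetitions, whose mean $\bar z$ satisfies
\[
\frac1P\sum_{i=1}^Pf(z^i)\ \le\ f(\bar z)-\Delta+\eps/3.
\]
Choose a rational $\delta>0$ with $L\sqrt\delta\le\eps/3$, and take a label cover instance with this soundness parameter.

For each right vertex $v$ and each map $\omega:\Sigma'\to[P]$, create a group $(v,\omega)$ that consists of one new cell for each edge at $v$. The groups are disjoint, and the sample has polynomial size because $P$ and $|\Sigma'|$ are constants. A model $\theta$ is a labeling of the left vertices. On the cell of the edge $e=(u,v)$ in the group $(v,\omega)$, it has rates $z^{\omega(\pi_e(\theta(u)))}$. Any cost $\lambda^\top\bR(\theta)$ is a sum of terms that each depend on one label $\theta(u)$, so there is a polynomial-time exact oracle.

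For a stochastic model $\mu$ and a right vertex $v$, let $p_v$ be the distribution of $\pi_e(\theta(u))$ when $\theta\sim\mu$ and $e=(u,v)$ is a uniformly random edge at $v$. Define
\[
\mathrm{val}(\mu)=\E_v\Big[\max_{a\in\Sigma'}p_v(a)\Big],
\]
where $v$ is uniform. This quantity is computable in polynomial time from $\mu$. If we give each $v$ its most likely label and draw $\theta\sim\mu$, the expected fraction of satisfied edges is $\mathrm{val}(\mu)$, by regularity of the graph. So if no labeling satisfies more than a $\delta$ fraction of the edges, then $\mathrm{val}(\mu)\le\delta$ for every $\mu$.

Under $\mu$, the group $(v,\omega)$ has rates $Z_{v,\omega}=\sum_ap_v(a)\,z^{\omega(a)}$. For uniform $\omega$, the points $z^{\omega(a)}$ are independent with mean $\bar z$, and each coordinate has variance at most $1/4$. Hence
\[
\E_\omega\|Z_{v,\omega}-\bar z\|_2^2\ \le\ \tfrac12\sum_ap_v(a)^2\ \le\ \max_ap_v(a).
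\]
By the Lipschitz property and Jensen's inequality,
\begin{equation}
\Psi_f(\mu)\ \ge\ f(\bar z)-L\sqrt{\mathrm{val}(\mu)}.
\label{eq:sound}
\end{equation}

Now suppose that some labeling satisfies all edges. Under its left labels, the group $(v,\omega)$ has rates $z^{\omega(a)}$, where $a$ is the label of $v$. The objective of this model is $\frac1P\sum_if(z^i)$. Any $\mu$ within $\Delta-\eps$ of the optimum therefore has $\Psi_f(\mu)\le f(\bar z)-2\eps/3$. By \eqref{eq:sound} and the choice of $\delta$, it has $\mathrm{val}(\mu)>\delta$. Comparing $\mathrm{val}(\mu)$ with $\delta$ thus decides the label cover instance.\qed

\end{document}
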